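\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.6cm]{geometry}

\def\Diag{{\rm Diag}}
\def\spr{{\rm spr}}
\def\one{\mathbf{1}}
\def\I{\mathbf{I}}
\newcommand{\tr}{^{\sf T}}
\newcommand{\pf}{\noindent\textbf{Proof}\ \ }
\newcommand{\eop}{\ \ $\square$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\bf The complexity of tuning parameterized proximal point algorithms on multi-block quadratic programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\hrule
\bigskip
{\noindent\bf Abstract} \vskip 1mm
{\small
The block weights of a multi-block splitting algorithm are normally set by trial runs. We determine how well they can be chosen for the general parameterized proximal point algorithm of Bai, Li, Dai and Li, run with constant parameters on equality-constrained convex quadratic programs with $p$ blocks and a unique saddle point. Let $N_*$ be the least number of iterations, over all admissible parameters, after which the error of the last iterate is always halved in the proximal norm. An explicit rule achieves $\mathcal{O}(p^2N_*^2)$ iterations. Our main result is that, when $p$ is part of the input, no polynomial-time rule achieves ${\rm poly}(p)N_*^{2-\alpha}$ for any $\alpha>0$, unless ${\rm P}={\rm NP}$. The same hardness gap holds for the asymptotic convergence rate, and for the local penalties of consensus ADMM on distributed least squares. For every fixed $p\geq3$ we also show that, on compact sets of parameters, the iteration count can have order $n^{\psi}$ for any prescribed Lipschitz function $\psi$ of the relative weights with values in $(1,2]$. In particular, enlarging the proximal matrix can give an almost quadratic speed-up.
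}
\bigskip
\hrule
\bigskip

%==========================================
\section{Introduction}
%==========================================
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_G$ for their versions weighted by a positive definite matrix $G$. The symbols $\I$, $\one$ and $e_i$ denote the identity matrix, the vector of ones and the $i$-th unit vector. Real matrices also act on complex vectors, $z^*$ is the conjugate transpose of $z$, and $\spr(L)$ is the spectral radius of $L$.

Our subject is the separable convex program
\begin{equation}\label{prob}
\min\ \sum_{i=1}^p f_i(x_i)\qquad \textrm{s.t.}\quad \sum_{i=1}^pA_ix_i=b,
\end{equation}
where $p\geq2$ and $A_i\in\mathbb{R}^{m\times n_i}$. Put $A=[A_1,\cdots,A_p]$. We work under the following assumption.

\begin{assumption}\label{ass}
Each $f_i$ is a convex quadratic function with Hessian $P_i$, each $A_i$ has full column rank, and (\ref{prob}) has exactly one saddle point.
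\end{assumption}

This is the usual setting for exact results on parameter selection. Since our main theorems are negative, the restriction to such simple problems makes them stronger.

Many splitting methods for (\ref{prob}) are instances of the Proximal Point Algorithm (PPA) \cite{Rock}, including the Alternating Direction Method of Multipliers (ADMM) \cite{EB}. Extending the two-block method of \cite{BZL}, Bai, Li, Dai and Li \cite{BLDL} introduced a general parameterized PPA with relaxation (GR-PPA), which has one proximal weight per block. They proved convergence on an unbounded region of parameters and selected the values by varying one parameter at a time on a problem from statistical learning. The iteration count grew with the proximal weight, in agreement with a comment in \cite{HXY}. They closed by observing that, with more blocks, the tuning has to be repeated experimentally. This raises the question of whether a rule can replace the experiments.

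There is a substantial literature on such rules. Ghadimi et al.\ \cite{GTSJ} found the optimal penalty and relaxation factor of ADMM for some classes of quadratic programs, and Teixeira et al.\ \cite{TGSSJ} optimized the scaling for a class of distributed ones. Giselsson and Boyd \cite{GB} selected a metric by minimizing an upper bound on the rate, and Bassett and Barkley \cite{BB} designed multi-operator splittings by semidefinite programming. Xu et al.\ \cite{XTL} adapted one penalty per machine in consensus ADMM, and Zhang, Gao and Udell \cite{ZGU} learned scalings online. Recent multi-block families are still tuned and compared numerically \cite{CLL}. Some controller design problems are NP-hard \cite{BT}, but there the difficulty is to achieve stability, whereas here every admissible parameter gives convergence. We know of no earlier hardness result for tuning a splitting method.

This paper settles the question for GR-PPA under Assumption \ref{ass}, up to factors polynomial in $p$. Let $N$ be the number of iterations with constant parameters that halves the error of the last iterate, and let $N_*$ be its minimum over the parameters.
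\begin{itemize}
\item An explicit choice with equal block weights gives $N=\mathcal{O}(p^2N_*^2)$ (Theorem \ref{rule}).
\item With $p$ part of the input, it is NP-hard to distinguish $N_*\leq n^{1+\alpha}$ from $N_*\geq n^{2-\alpha}$, for each fixed $\alpha\in(0,1/2)$. Thus the exponent $2$ is optimal among polynomial-time rules unless ${\rm P}={\rm NP}$. No bounds are imposed on the parameters (Theorem \ref{hard}). The same gap holds for consensus ADMM on least squares (Theorem \ref{other}).
\item For each fixed $p\geq3$, and on compact sets of parameters, the logarithm of $N$ can follow any Lipschitz profile in the relative weights whose maximum is less than twice its minimum (Theorem \ref{univ}). Tuning from observed iteration counts can require $N_*^{\Omega(p)}$ trials (Theorem \ref{trials}).
\end{itemize}

The mechanism is resonance. We build oscillators whose frequencies depend on the block weights, and an objective that damps only their relative motion. When the frequencies agree, the oscillators move together and escape the damping. The underlying principle is classical in control theory. For min-max problems it was studied by Wang and Chizat \cite{WC}, who showed that such undamped modes are generically absent. We show that polynomially many approximate resonances can nevertheless cover the whole parameter region, except for openings that encode the cliques of a graph.

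Section 2 formulates the tuning problem and proves the upper and lower bounds. Section 3 deals with tuning by experiments, and Section 4 lists what remains open.

%==========================================
\section{Main results}
%==========================================
We first define the iteration counts and analyze the explicit rule. We then construct the resonant problems and use them to prove hardness.

\subsection{Formation of the tuning problem}
The errors of the iterations below do not depend on $b$ or on the linear terms of the $f_i$. We set these to zero, so the saddle point is the origin. Put
\[
w=\begin{pmatrix}x\\ \lambda\end{pmatrix},\quad P=\Diag(P_1,\cdots,P_p),\quad
T=\begin{bmatrix}P&-A\tr\\ A&0\end{bmatrix},\quad E=\Diag(A_1,\cdots,A_p,\I).
\]
By Assumption \ref{ass}, $T$ is nonsingular and $E$ is injective. We write $u_i=A_ix_i$, so that $Ew=(u,\lambda)$. A matrix of parameters acts on such block vectors through its Kronecker product with the identity of order $m$. GR-PPA is the iteration
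\begin{equation}\label{grppa}
(T+G)\widetilde w^k=Gw^k,\qquad w^{k+1}=w^k+\gamma(\widetilde w^k-w^k),
\end{equation}
where
\begin{equation}\label{H}
G=E\tr HE,\qquad H=\begin{bmatrix}D&-\varepsilon\\ -\varepsilon\tr&s\end{bmatrix},
\end{equation}
$D=\Diag(d_1,\cdots,d_p)$ and $\varepsilon=(\varepsilon_1,1,\cdots,1)\tr$. The parameter is $\theta=(d,s,\varepsilon_1,\gamma)$. We have absorbed the factor $\tau$ of \cite{BLDL} into the multiplier. Our $d_1$, $d_i$ $(i\geq2)$, $\varepsilon_1$ and $s$ are the quantities written there as $\sigma_1+(\varepsilon^2-1)/s$, $\sigma_i+(\tau^2-1)/s$, $\varepsilon/\tau$ and $s/\tau^2$. The convergence region of \cite{BLDL} becomes
\[
\mathcal K=\left\{\theta\ |\ s>0,\ \ sd_1>\varepsilon_1^2+(p-1)|\varepsilon_1|,\ \ sd_i>p-1+|\varepsilon_1|\ (i\geq2),\ \ 0<\gamma<2\right\}.
\]
By \cite[Lemma 2.1]{BLDL}, it lies in the region where $H$ is positive definite,
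\[
\mathcal P=\Big\{\theta\ \Big|\ d_1,\cdots,d_p>0,\ \ s>\sum_{i=1}^p\varepsilon_i^2/d_i,\ \ 0<\gamma<2\Big\}.
\]

For a linear map $L$ on a Euclidean space with $\|L\|\leq1$ and $\spr(L)<1$, define
\[
N=\min\Big\{k\ \Big|\ \|L^k\|\leq\frac12\Big\},\qquad N_\infty=\frac1{1-\spr(L)},\qquad
\Psi=\min_{|\zeta|=\|z\|=1}\|Lz-\zeta z\|,
\]
where $\zeta$ and $z$ are complex. We write $N(\theta)$, $N_\infty(\theta)$ and $\Psi(\theta)$ for these numbers when $L$ is the map $w^k\mapsto w^{k+1}$ and the norm is $\|\cdot\|_G$. The number $N_\infty$ measures the asymptotic rate and does not depend on the norm.

The upper bound on $N$ in the next lemma is a discrete version of an estimate of Wei \cite{Wei}. The last inequality is due, with a better constant, to Davies and Simon \cite{DS}.

\begin{lemma}\label{contr}
If the space has dimension $n_L$, then
\[
\frac1{2\Psi}\leq N\leq\frac9\Psi\qquad\mbox{and}\qquad N_\infty\leq\frac1\Psi\leq 2n_LN_\infty .
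\]
\end{lemma}
\pf Testing with an eigenvector gives $\Psi\leq1-\spr(L)\leq1$. A minimizing pair satisfies $\|L^kz-\zeta^kz\|\leq k\Psi$, so $N\Psi\geq1/2$.

By Parseval's identity, every finitely supported sequence $(y_k)_{k\in\mathbb Z}$ satisfies $\sum\|y_{k+1}-Ly_k\|^2\geq\Psi^2\sum\|y_k\|^2$. Take $y_k=\min\{k,2j-k\}L^kz$ for $0\leq k\leq2j$, and zero otherwise. This gives $2j\|z\|^2\geq\frac23j^3\Psi^2\|L^{2j}z\|^2$ for all $z$. Hence $N\leq2\lceil2\sqrt3/\Psi\rceil\leq9/\Psi$.

For $|\zeta|=1$, the matrix $X=(\I-\bar\zeta L)^{-1}$ satisfies $X+X^*\succeq0$. In a Schur basis it is triangular with $|X_{ii}|\leq N_\infty$. The principal minors of order two of $X+X^*$ then give $|X_{ij}|\leq2N_\infty$, so $\|X\|\leq2n_LN_\infty$.\eop

It costs little to treat a wider class of methods, modelled on degenerate PPAs \cite{BCLN} and on the prediction-correction framework \cite{HY}. A \emph{scheme} is a pair $C\in\mathbb R^{n_0\times(p+1)}$, $R\in\mathbb R^{n_0\times n_0}$ with two properties. First, $\Gamma=R+R\tr-\I\succ0$. Second, when $H=C\tr C$ is partitioned as in (\ref{H}), now with a general symmetric $D$ and a general $\varepsilon$, we have $s>0$ and $D$ is positive definite on $\one^\perp$. With $F=CE$, the scheme maps a state $z\in\mathbb R^{n_0m}$ to $Lz=z+v$, where $(w,v)$ solves
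\begin{equation}\label{scheme}
Tw=-F\tr v,\qquad Fw=z+Rv .
\end{equation}
Equivalently, $(T+F\tr R^{-1}F)w=F\tr R^{-1}z$. This system is nonsingular, because a null vector satisfies $Fw=0$ by monotonicity, and hence $Tw=0$. Substituting $z=Fw-Rv$ gives
\begin{equation}\label{energy}
\|Lz\|^2=\|z\|^2-v^*\Gamma v-2x^*Px .
\end{equation}
Since $v=0$ forces $z=0$, we have $\|L\|\leq1$ and $\spr(L)<1$. A scheme has \emph{size at most} $\Theta$ if $p,n_0,\|C\|,\|R\|,\|\Gamma^{-1}\|$ and $1/s$ are at most $\Theta$, and $D\succeq\Theta^{-1}\I$ on $\one^\perp$.

\begin{remark}\label{ex1}
For $\theta\in\mathcal P$ with matrix $H$, take $C=(H/\gamma)^{1/2}$ and $R=\I/\gamma$. On the range of $F$ this scheme is (\ref{grppa}), with $z=Fw^k$. On the orthogonal complement it multiplies by $1-\gamma$. If its size is at most $\Theta$, then $1-|1-\gamma|\geq\Theta^{-2}$, so its value of $\Psi$ differs from $\Psi(\theta)$ by a factor of at most $\Theta^2$.
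\end{remark}

\begin{remark}\label{ex2}
Let $P\succ0$. The dual of (\ref{prob}) is the distributed least-squares problem $\min_\xi\sum_i\varphi_i(\xi)$, where $\varphi_i(\xi)=\frac12\xi\tr A_iP_i^{-1}A_i\tr\xi$. Consensus ADMM \cite{Boyd,XTL} with local penalties $\beta_i>0$ and relaxation factor $\gamma\in(0,2)$ reads, in Douglas--Rachford form,
\begin{equation}\label{cons}
\lambda=\frac{\sum_i\beta_i\bar z_i}{\sum_i\beta_i},\quad
\xi_i=\arg\min_\xi\Big\{\varphi_i(\xi)+\frac{\beta_i}2\|\xi-2\lambda+\bar z_i\|^2\Big\},\quad
\bar z_i^+=\bar z_i+\gamma(\xi_i-\lambda).
\end{equation}
It is the scheme with $R=\I/\gamma$ and $C(u,\lambda)=\big(\sqrt{\beta_i/\gamma}\,(\lambda-u_i/\beta_i)\big)_{i=1}^p$. To see this, put $z_i=\sqrt{\beta_i/\gamma}\,\bar z_i$ and $x_i=P_i^{-1}A_i\tr\xi_i$ in (\ref{scheme}). The matrix $\gamma C\tr C$ has $d_i=1/\beta_i$, $\varepsilon=\one$ and $s=\sum_i\beta_i$, which is a boundary point of $\mathcal P$.
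\end{remark}

\subsection{Analysis of an explicit rule}
Transposing $T$ only changes the signs of its off-diagonal blocks, and $T+T\tr\succeq0$. The inverse inherits both properties, so
\[
ET^{-1}E\tr=\begin{bmatrix}Q&B\\-B\tr&S\end{bmatrix}
\]
with symmetric positive semidefinite matrices $Q$ and $S$ of orders $pm$ and $m$. Define
\[
\chi=\|B\|+\sqrt{\|Q\|\,\|S\|}.
\]
The $p$ blocks of any vector in the range of $Q$ sum to zero, and those of $Bb$ sum to $b$. In particular, $p\chi^2\geq1$. The rule $\widehat\theta\in\mathcal K$ is
\begin{equation}\label{hat}
\varepsilon_1=\gamma=1,\qquad d_1=\cdots=d_p=\frac{2p}s,\qquad\mbox{with any $s>0$ such that}\quad
\frac{\sqrt p\,\|Q\|}\chi\leq s\leq\frac{2\sqrt p\,\chi}{\|S\|}.
\end{equation}
The upper endpoint, which may be infinite, is at least twice the lower one. For rational data it therefore suffices to approximate the three norms within one percent, and a rational $\widehat\theta$ can be found in polynomial time.

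\begin{theorem}\label{rule}
Under Assumption \ref{ass}, every $\theta\in\mathcal P$ satisfies $N(\theta)\geq\chi/(11\sqrt p)$, while $N(\widehat\theta)\leq148p\chi^2$. Consequently,
\[
N(\widehat\theta)\leq2\cdot10^4\,p^2N_*^2,\qquad N_*:=\min_{\theta\in\mathcal P}N(\theta).
\]
\end{theorem}
\pf Fix $\theta\in\mathcal P$, write $N=N(\theta)$, and let
\[
\mathcal A=G^{-1}T,\qquad\kappa=\|\mathcal A^{-1}\|_G=\|H^{1/2}ET^{-1}E\tr H^{1/2}\|.
\]
For any $w$ we have $\frac12\|w\|_G\leq\|w-L^Nw\|_G\leq N\|w-Lw\|_G$. With $\widetilde w=(\I+\mathcal A)^{-1}w$, this gives
\begin{equation}\label{step}
\|w\|_G\leq4N\|w-\widetilde w\|_G\leq4N\|\mathcal Aw\|_G,
\end{equation}
so $\kappa\leq4N$. Taking the symmetric part $X=\Diag(Q,S)$, we get $\|X^{1/2}HX^{1/2}\|=\|H^{1/2}XH^{1/2}\|\leq\kappa$. The diagonal blocks of the first matrix yield
\begin{equation}\label{sS}
s\|S\|\leq4N,\qquad\|Q^{1/2}DQ^{1/2}\|\leq4N.
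\end{equation}
Put $d_0=\min_{i\geq2}d_i$ and $a=sd_1-\varepsilon_1^2$. The definition of $\mathcal P$ implies
\begin{equation}\label{pd}
a>0,\qquad sd_0>1+\varepsilon_1^2/a.
\end{equation}
If $\sum_iu_i=0$, then $\|u\|^2\leq p\sum_{i\geq2}\|u_i\|^2$. Hence $d_0\|Q\|\leq4pN$, and $\sqrt{\|Q\|\|S\|}\leq4\sqrt pN$.

To bound $\|B\|$, take a unit vector $b$ and $w=T^{-1}(0,b)$. Then $u=Bb$, $\sum_iu_i=b$, and $\langle\lambda,u_i\rangle=x_i\tr P_ix_i\geq0$. Put $Y=\sum_{i\geq2}\|u_i\|^2$. If $\varepsilon_1\leq1$, then
\[
\|w\|_G^2\geq d_0Y-2\langle\lambda,b\rangle+s\|\lambda\|^2\geq d_0Y-1/s.
\]
If $\varepsilon_1>1$, minimizing the quadratic form over $\lambda$ gives
\[
s\|w\|_G^2\geq sd_0Y+\big(a\|u_1\|^2-2\varepsilon_1\langle u_1,b\rangle\big)+\big(2\varepsilon_1\|u_1\|^2-\|b-u_1\|^2\big)
\geq sd_0Y-\frac{\varepsilon_1^2}a-2.
\]
In both cases $\|w\|_G^2\geq d_0(Y-2)$, by (\ref{pd}).

The vector $\Delta=w-\widetilde w$ solves $(T+G)\Delta=(0,b)$, so $\|\Delta\|_G^2\leq\|\Delta_\lambda\|$. The last row of this system, and the first row after eliminating $\Delta_\lambda$, are
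\[
(1-\varepsilon_1)A_1\Delta_1+s\Delta_\lambda=b,\qquad
\big(sP_1+(1+a)A_1\tr A_1\big)\Delta_1=(1+\varepsilon_1)A_1\tr b.
\]
Thus $\|A_1\Delta_1\|\leq|1+\varepsilon_1|/(1+a)$ and $s\|\Delta_\lambda\|\leq2+\varepsilon_1^2/a\leq2sd_0$. Now (\ref{step}) gives $Y\leq32N^2+2$. Therefore $\|Bb\|\leq1+\sqrt{pY}\leq7\sqrt pN$, and $\chi\leq11\sqrt pN$.

For $\widehat\theta$ we have $H\preceq2\Diag(D,s)$, and so
\[
\kappa\leq2\big(\max\{d_1\|Q\|,s\|S\|\}+\sqrt{2p}\,\|B\|\big)\leq7\sqrt p\,\chi.
\]
When $\gamma=1$, monotonicity gives $\|w\|_G^2\geq\|Lw\|_G^2+\|\mathcal ALw\|_G^2\geq(1+\kappa^{-2})\|Lw\|_G^2$. It follows that $N(\widehat\theta)\leq3\kappa^2+1\leq148p\chi^2$.\eop

\begin{remark}\label{avg}
The gap between $\kappa$ and $\kappa^2$ is familiar from error-bound analyses, as is its removal by restarted averaging \cite{AHLL,Fer}. The point of Theorem \ref{rule} is that one number $\chi$ gives a lower bound on the entire unbounded region $\mathcal P$. For $\widehat\theta$ we have $\sum_{j=1}^kL^j=\mathcal A^{-1}(\I-L^k)$, so the \emph{average} of the first $\lceil28\sqrt p\,\chi\rceil\leq308pN_*$ iterates halves the error. Restarting from this average thus matches the best tuned GR-PPA up to a factor $\mathcal O(p)$, each error being measured in its own proximal norm.
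\end{remark}

\subsection{Analysis of resonant problems}
A \emph{cell} $(W,a)$ consists of a matrix $W\in\mathbb R^{(p-1)\times p}$ with kernel $\mathbb R\one$ and a number $a>0$. It has a variable $y\in\mathbb R^p$, whose $i$-th coordinate belongs to block $i$, and the constraints
\[
Wy=0,\qquad ay_p=0.
\]
A \emph{chain} with scale $\eta>0$ consists of $r\geq2$ cells $(W_l,a_l)$, with variables $y^l$, and the objective
\begin{equation}\label{obj}
\frac\eta2\sum_{l=1}^{r-1}\big(y_p^l-y_p^{l+1}\big)^2+\frac{\eta^5}2\sum_{l=1}^r\|y^l\|^2.
\end{equation}
This is a strongly convex instance of (\ref{prob}). Its matrix $A$ is square and nonsingular, so Assumption \ref{ass} holds. The chain has \emph{size at most} $\Theta$ if $p,r\leq\Theta$, and the numbers $a_l/\eta$ and the $p-1$ singular values of each $W_l$ lie in $[1/\Theta,\Theta]$.

Given $D$ and $s$, define the masses, frequencies and detuning of the chain by
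\[
M_l=M(W_l):={\rm tr}(W_lDW_l\tr),\qquad\omega_l=\frac{a_l}{\sqrt{sM_l}},\qquad
\delta=\frac{\max_l\omega_l}{\min_l\omega_l}-1.
\]
The detuning does not depend on $s$ or on the scale of $D$.

From now on, $X\lesssim Y$ and $X=O(Y)$ mean that $X$ has norm at most $\Theta^cY$ for an absolute constant $c$, and $\asymp$ means that both inequalities hold. We call $\eta$ \emph{small} if $\eta\leq\Theta^{-c_0}$ for a sufficiently large absolute constant $c_0$. On a single chain, Lemma \ref{contr} gives $N\asymp N_\infty\asymp1/\Psi$.

\begin{lemma}\label{res}
If a scheme and a chain have size at most $\Theta$ and $\eta$ is small, then
\[
\eta^2+\eta\delta^2\ \lesssim\ \Psi\ \lesssim\ \eta^2+\eta\delta .
\]
\end{lemma}
\pf Here $M_l\asymp s\asymp1$, $\omega_l\asymp\eta$, $\delta\lesssim1$ and $\|P\|\lesssim\eta$. The matrices $T-\Diag(P,0)$ and $G=F\tr F$ are block diagonal over the cells. Denote their blocks by $T_l$ and $G_l$. Writing $w_l=(y,\nu,\mu)$ for the variables and multipliers of a cell, we have
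\[
T_lw_l=\big(-W_l\tr\nu-a_l\mu e_p,\ \ W_ly,\ \ a_ly_p\big).
\]
Let $T_l^0$ be obtained by setting $a_l=0$. It is skew-symmetric, its nonzero singular values are $\asymp1$, and its kernel is spanned by $k_1=(\one,0,0)$ and $k_2=(0,0,1)$. Moreover,
\begin{equation}\label{red}
k_1\tr T_lw_l=-a_l\mu,\qquad k_2\tr T_lw_l=a_ly_p,\qquad
[k_1,k_2]\tr G_l[k_1,k_2]=\Diag(M_l,s)+O(\eta).
\end{equation}
Each $w_l$ is within $O(\|Tw\|+\eta\|w\|)$ of this kernel, and $F$ is bounded below on the kernel by (\ref{red}). As $\eta$ is small,
\begin{equation}\label{coer}
\|w\|\lesssim\|Fw\|+\|Tw\|\quad\mbox{for all }w.
\end{equation}
If $(T+F\tr R^{-1}F)w=f$, then $\|Fw\|^2\lesssim\|f\|\|w\|$ by monotonicity, and $\|Tw\|\lesssim\|f\|+\|Fw\|$ because $\|R^{-1}\|\leq2$. Hence (\ref{coer}) gives
\begin{equation}\label{inv}
\|(T+F\tr R^{-1}F)^{-1}\|\lesssim1.
\end{equation}

\emph{Lower bound.} Put $\rho=\sqrt{\Psi/\eta}$. We may assume that $\rho$ is small, since otherwise $\Psi\gtrsim\eta$ and there is nothing to prove. Let $(\zeta,z)$ attain $\Psi$, let $(w,v)$ solve (\ref{scheme}), and put $q=\zeta-1$. Then $\|v-qz\|=\Psi$, and (\ref{energy}) gives
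\begin{equation}\label{small}
\|v\|^2+|q|^2+x^*Px\lesssim\Psi.
\end{equation}
By (\ref{scheme}) and (\ref{coer}), we have $\|w\|\asymp1$ and $(T+qG)w=F\tr(qz-v+qRv)=O(\Psi)$. Also $\|Px\|^2\leq\|P\|\,x^*Px\lesssim\eta^2\rho^2$. Thus, in every cell,
\begin{equation}\label{cell}
(T_l+qG_l)w_l=O(\eta\rho).
\end{equation}
Put $\bar\rho=\rho+\eta$ and $h=\eta+|q|$. By (\ref{small}) and (\ref{cell}), $T_l^0w_l=O(\bar\rho)$. By (\ref{obj}) and (\ref{small}), the numbers $y_p^l$ differ by $O(\rho)$. Hence there is one $y_*\in\mathbb C$ with
\[
w_l=y_*k_1+\mu_lk_2+O(\bar\rho)\quad\mbox{for all }l.
\]
Multiplying (\ref{cell}) by $k_1\tr$ and $k_2\tr$, we obtain
\[
qM_ly_*-a_l\mu_l=O(h\bar\rho),\qquad a_ly_*+qs\mu_l=O(h\bar\rho).
\]
Together these imply $|\mu_l|\lesssim|y_*|+\bar\rho$. Since $\|w\|\asymp1$, it follows that $|y_*|\gtrsim1$. Eliminating $\mu_l$ now gives
\[
|q^2+\omega_l^2|\lesssim\bar\rho\,h^2\quad\mbox{for all }l.
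\]
As $\bar\rho$ is small, this forces $|q|\asymp\eta$. By (\ref{small}), we get $\eta^2\lesssim\Psi$, and so $\bar\rho\lesssim\rho$. Comparing two cells gives $\delta\lesssim\rho$, that is, $\eta\delta^2\lesssim\Psi$.

\emph{Upper bound.} Put $q={\rm i}\omega_1$, and start from $w_l=k_1-\frac{a_l}{qs}k_2$. The vector $(T_l+qG_l)w_l$ is $O(\eta)$. By (\ref{red}), its products with $k_1\tr$ and $k_2\tr$ are $M_l(\omega_l^2-\omega_1^2)/q+O(\eta^2)$ and $O(\eta^2)$. Its component orthogonal to $k_1,k_2$ lies in the range of $T_l^0$. We cancel that component by changing $w_l$ by $O(\eta)$, which creates a new error $O(\eta^2)$. All primal variables are then $1+O(\eta)$, so $Px=O(\eta^2)$. We have found $w$ with
\[
\|Fw\|\asymp1,\qquad(T+qG)w=O(\eta^2+\eta\delta).
\]
For $z=Fw-qRFw$ we have $(T+F\tr R^{-1}F)w-F\tr R^{-1}z=(T+qG)w$. By (\ref{inv}),
\[
Lz=z+qFw+O(\eta^2+\eta\delta)=(1+q)z+O(\eta^2+\eta\delta).
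\]
Since $\|z\|\asymp1$ and $|1+q|=1+O(\eta^2)$, the bound follows.\eop

Lemma \ref{res} leaves open that extreme parameters escape the resonance. The next lemma excludes this for GR-PPA. Its constant depends only on the size of the chain.

\begin{lemma}\label{unif}
If a chain has size at most $\Theta$ and $\eta$ is small, then $\Psi(\theta)\lesssim\eta^2+\eta\delta$ for every $\theta\in\mathcal P$.
\end{lemma}
\pf Suppose first that $s>1/\eta$. Let $b$ be the unit vector belonging to the constraint $a_1y_p^1=0$. Then $x=A^{-1}b$ has $y^1=\one/a_1$ and vanishes on the other cells, so $b\tr Sb=x\tr Px\geq\eta/a_1^2\gtrsim1/\eta$. By (\ref{sS}), $N(\theta)\gtrsim\eta^{-2}$, and Lemma \ref{contr} gives the claim.

Now let $s\leq1/\eta$. We first find an exact mode of a single cell without its objective. Let $\bar A$ be the $p\times p$ constraint matrix of cell $l$. Its columns $\bar a_i$ have norm $\asymp1$. Let $\Pi_i$ be the orthogonal projector onto $\mathbb R\bar a_i$, and define
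\[
K(\omega)=\sum_{i=1}^p\frac{1+\omega^2\varepsilon_i^2}{sd_i}\,\Pi_i,\qquad
\Lambda=\Diag\big(sd_i\|\bar a_i\|^2\big).
\]
We have $K(0)^{-1}=(\bar A^{-1})\tr\Lambda\bar A^{-1}$, $\bar A^{-1}=a_l^{-1}\one e_p\tr+O(1)$, and ${\rm tr}\,\Lambda=sM_l(1+O(\eta^2))$. Hence
\[
\|\Lambda^{1/2}\bar A^{-1}\|=\sqrt{{\rm tr}\,\Lambda}\,\big(a_l^{-1}+O(1)\big),\qquad
\lambda_{\min}(K(0))=\omega_l^2(1+O(\eta)).
\]
Since $\varepsilon_i^2<sd_i\lesssim sM_l$, we have $\omega_l|\varepsilon_i|\lesssim\eta$ for all $i$, and in particular $\omega_l\lesssim\eta$. Therefore $K(0)\preceq K(\omega)\preceq(1+O(\eta^2))K(0)$ for $0\leq\omega\leq2\omega_l$. By the intermediate value theorem, there is $\bar\omega_l=\omega_l(1+O(\eta))$ with $\lambda_{\min}(K(\bar\omega_l))=\bar\omega_l^2$. Let $\lambda$ be a corresponding eigenvector, put $q_l={\rm i}\bar\omega_l$, and define $w_l=(y,\lambda)$ by
\[
u_i=\bar a_iy_i=\frac{1+q_l\varepsilon_i}{q_ld_i}\,\Pi_i\lambda .
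\]
With $T_l$ as before and $G_l$ the block of the matrix $G$ in (\ref{H}), we have $(T_l+q_lG_l)w_l=0$. Indeed, the primal rows hold by the definition of $u_i$, and the dual row is
\begin{equation}\label{dual}
\sum_{i=1}^p(1-q_l\varepsilon_i)u_i+q_ls\lambda=\frac s{q_l}\big(K(\bar\omega_l)-\bar\omega_l^2\I\big)\lambda=0.
\end{equation}
Moreover, $|\varepsilon_iu_i^*\lambda|\lesssim\eta d_i\|u_i\|^2$, so $\|w_l\|_G^2\geq\frac12\sum_id_i\|u_i\|^2+s\|\lambda\|^2$. Using $sd_i>1$ for $i\geq2$, and (\ref{dual}) to bound $u_1$, we conclude that
\begin{equation}\label{xbound}
\|y\|^2\lesssim s\|w_l\|_G^2 .
\end{equation}

Extend each $w_l$ by zero to the other cells. These $r$ vectors are $G$-orthogonal. Some nonzero combination $w=\sum_lc_lw_l$ satisfies the $r-1$ linear equations $y_p^l=y_p^{l+1}$. Let $x$ be its primal part, so that $Px=\eta^5x$. For $w^0=\sum_lc_l(1-q_l)w_l$ we have
\[
(T+G)w=Gw^0+\eta^5(x,0),\qquad\|w^0\|_G\geq\|w\|_G .
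\]
Thus $\widetilde w^0=w-\Delta$, where $(T+G)\Delta=\eta^5(x,0)$. Multiplying by $\Delta^*$ gives $\|\Delta\|_G^2+\eta^5\|\Delta_x\|^2\leq\eta^5\|x\|\|\Delta_x\|$. By (\ref{xbound}) and $s\leq1/\eta$,
\[
\|\Delta\|_G^2\leq\eta^5\|x\|^2\lesssim\eta^4\|w^0\|_G^2 .
\]
Finally,
\[
Lw^0=\sum_l\zeta_lc_l(1-q_l)w_l-\gamma\Delta,\qquad
\zeta_l=1+\frac{\gamma q_l}{1-q_l}=\exp({\rm i}\gamma\omega_1)+O(\eta^2+\eta\delta).
\]
Testing the definition of $\Psi$ with $w^0$ and $\zeta=\exp({\rm i}\gamma\omega_1)$ completes the proof.\eop

\subsection{Hardness of tuning}
Instances with the same $p$ can be combined into a \emph{direct sum}, whose $i$-th block collects the $i$-th blocks of the summands. The iteration matrix is then an orthogonal direct sum. Hence $N$ and $N_\infty$ are the maxima of their values on the summands.

We use two facts about deciding whether a graph with $g$ vertices has a clique of size $k$. The problem is NP-hard \cite{Karp}. Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $\phi(k)g^{o(k)}$ for any computable $\phi$ \cite{CHKX}. Below, $|\mathcal I|$ denotes the length of the input.

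\begin{theorem}\label{hard}
Fix $\alpha\in(0,1/2)$. Consider strongly convex instances of (\ref{prob}) with rational data that satisfy Assumption \ref{ass}, with $p$ part of the input.
\begin{enumerate}
\item[{\rm(a)}] Given an instance and an integer $n$, it is NP-hard to distinguish between the following cases:
\begin{itemize}
\item[{\rm(Y)}] some $\theta\in\mathcal K$ with $\varepsilon_1=\gamma=1$ has $N(\theta),N_\infty(\theta)\leq n^{1+\alpha}$;
\item[{\rm(N)}] every $\theta\in\mathcal P$ has $N(\theta),N_\infty(\theta)\geq n^{2-\alpha}$.
\end{itemize}
Under ETH, they cannot be distinguished in time $\phi(p)|\mathcal I|^{o(p)}$ for any computable $\phi$.
\item[{\rm(b)}] Let $c$ be any constant. Unless ${\rm P}={\rm NP}$, no polynomial-time algorithm returns, for every instance, a rational $\theta\in\mathcal P$ with
\[
N(\theta)\leq p^c\Big(\inf_{\theta'\in\mathcal K}N(\theta')\Big)^{2-\alpha}.
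\]
The same holds with $N_\infty$ in place of $N$.
\end{enumerate}
\end{theorem}
\pf Take a simple graph on $\{1,\cdots,g\}$ and an integer $2\leq k\leq g$. Put $p=k+2$ and $Z=(k+1)(g+1)$. Let $\Theta=g^{c_1}$, where $c_1$ is a sufficiently large absolute integer. Let $n=\Theta^J$ and $\eta=1/n$, where $J$ is a sufficiently large integer depending only on $\alpha$, and on $c$ in part (b).

\emph{The instance.} Let $V_0$ be the matrix with rows $(e_i-e_p)\tr$, $i<p$. For $i\leq k$, let $V_i$ be obtained from $V_0$ by doubling its $i$-th row. The singular values of these matrices lie in $[1,2\sqrt p]$. Writing $M_{ij}=(e_i-e_j)\tr D(e_i-e_j)$, we have
\[
t_i:=\sqrt{\frac{M(V_i)}{M(V_0)}}=\Big(1+\frac{3M_{ip}}{\sum_{j<p}M_{jp}}\Big)^{1/2}\in[1,2],\qquad i=1,\cdots,k,
\]
whatever the parameters are. For $t\in[1,2]$, let ${\rm vert}(t)$ be the vertex $v$ that minimizes $|t^2-1-3(v+1)/Z|$, with ties resolved towards the smaller vertex. Let $\mathcal G=\{1,1+1/n,\cdots,2\}$.

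For all $1\leq i<j\leq k$ and all $t',t''\in\mathcal G$ such that ${\rm vert}(t')$ and ${\rm vert}(t'')$ are equal or nonadjacent, form the chain with scale $\eta$ and cells
\[
(V_0,\eta),\qquad(V_i,t'\eta),\qquad(V_j,t''\eta).
\]
It has size at most $\Theta$, and its frequencies are proportional to $(1,\,t'/t_i,\,t''/t_j)$. The instance is the direct sum of these chains. It has rational data and is constructed in time polynomial in $g$, with an exponent independent of $k$.

\emph{A fast parameter reveals a clique.} Take any $\theta\in\mathcal P$, and round each $t_i$ down to $t_i'\in\mathcal G$. Suppose that ${\rm vert}(t_1'),\cdots,{\rm vert}(t_k')$ do not form a clique of size $k$. Then the instance contains the chain with $(t',t'')=(t_i',t_j')$ for some $i<j$, and this chain has $\delta\lesssim1/n$. Lemmas \ref{unif} and \ref{contr} give
\begin{equation}\label{slow}
N(\theta),\ N_\infty(\theta)\gtrsim n^2 .
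\end{equation}

\emph{A clique gives a fast parameter.} Let $v_1,\cdots,v_k$ form a clique. Choose
\begin{equation}\label{wit}
d_i=v_i\ (i\leq k),\quad d_{k+1}=Z-1-\sum_{i\leq k}(v_i+1),\quad d_p=1,\quad s=2p,\quad\varepsilon_1=\gamma=1.
\end{equation}
All $d_i$ lie in $[1,Z]$, so $\theta\in\mathcal K$ and its scheme has size at most $\Theta$. Also $t_i^2=1+3(v_i+1)/Z$. For every chain of the instance, either ${\rm vert}(t')\neq v_i$ or ${\rm vert}(t'')\neq v_j$. In the first case $|t'^2-t_i^2|\geq3/(2Z)$, and the second case is the same. Thus every chain has $\delta\gtrsim1$. Lemmas \ref{res} and \ref{contr}, with Remark \ref{ex1}, give
\begin{equation}\label{fast}
N(\theta),\ N_\infty(\theta)\lesssim n.
\end{equation}

The factors hidden in (\ref{slow}) and (\ref{fast}) are fixed powers of $\Theta=n^{1/J}$. For large $J$, the instance therefore satisfies (Y) if the graph has a clique of size $k$, and (N) otherwise. Since $p=k+2$, this proves (a).

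For (b), apply the supposed algorithm to the instance. If a clique exists, (\ref{fast}) shows that the output satisfies $N(\theta)\leq n^{2-\alpha/2}$ for large $J$. This is incompatible with (\ref{slow}), so the vertices ${\rm vert}(t_i')$ form a clique. They can be computed from $\theta$ and checked in polynomial time, which decides the clique problem. The argument for $N_\infty$ is identical.\eop

\begin{remark}
The dependence on $p$ in part (a) is of the right order. The eigenvalues of (\ref{grppa}) are the roots $\zeta$ of $\det((\zeta-1+\gamma)T+(\zeta-1)G)$. The existence of $\theta\in\mathcal P$ with $N_\infty(\theta)$ below a given bound is therefore a sentence over the reals with $p+3$ existential and two universal variables. It can be decided in time $|\mathcal I|^{\mathcal O(p)}$ by \cite{Ren}.
\end{remark}

The same instances also defeat other methods.

\begin{theorem}\label{other}
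Fix $\alpha\in(0,1/2)$, and let $p$ be part of the input.
\begin{enumerate}
\item[{\rm(a)}] Let a distributed least-squares problem with a unique solution be given by the rational Hessians of $\varphi_1,\cdots,\varphi_p$, together with an integer $n$. For consensus ADMM (\ref{cons}), it is NP-hard to distinguish whether $N,N_\infty\leq n^{1+\alpha}$ for some penalties and $\gamma=1$, or $N,N_\infty\geq n^{2-\alpha}$ for all $\beta_1,\cdots,\beta_p>0$ and $\gamma\in(0,2)$.
\item[{\rm(b)}] There is $\alpha'>0$ such that Theorem \ref{hard}(a) remains true when {\rm(N)} also covers every scheme of size at most $n^{\alpha'}$, and the parameter in {\rm(Y)} is required to have such size.
\end{enumerate}
\end{theorem}
\pf For (b), take $\alpha'=1/J$, and use the upper bound of Lemma \ref{res} in place of Lemma \ref{unif} when deriving (\ref{slow}).

For (a), take the dual of the instance above, as in Remark \ref{ex2}. If there is a clique, choose $\beta_i=1/d_i$ with $d_i$ from (\ref{wit}). This scheme has size at most $\Theta$ and the same numbers $t_i$, so (\ref{fast}) holds.

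If there is no clique, fix any $\beta$ and $\gamma$, and let $G=\gamma F\tr F$. The parameters $d_i=1/\beta_i$, $\varepsilon_1=1$, $s>\sum_i\beta_i$ belong to $\mathcal P$ and satisfy (\ref{slow}). As $s$ decreases to $\sum_i\beta_i$, their iteration matrices tend to
\[
(1-\gamma)\I+\gamma^2(T+G)^{-1}F\tr F .
\]
The matrix of (\ref{cons}), in the variable $z$, is $(1-\gamma)\I+\gamma^2F(T+G)^{-1}F\tr$. Since $F$ has $pm$ rows and $2m<pm$ columns, the spectrum of this matrix contains that of the limit. Continuity of the spectral radius gives $N_\infty\gtrsim n^2$, and $N\geq N_\infty/2$ by Lemma \ref{contr}.\eop

%==========================================
\section{Tuning by experiments}
%==========================================
We now fix $p\geq3$ and ask what a table of iteration counts can look like. The results of this section need no complexity assumption. Constants may depend on all fixed quantities, but not on $n$.

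\subsection{Test problem}
Define the \emph{shape} of a scheme as the point
\[
\pi=(\pi_{ij})_{i<j},\qquad\pi_{ij}=\frac{M_{ij}}{\sum_{i'<j'}M_{i'j'}},\qquad M_{ij}=(e_i-e_j)\tr D(e_i-e_j),
\]
of the probability simplex $\Sigma$ on pairs of blocks. For GR-PPA and consensus ADMM we have $\pi_{ij}=(d_i+d_j)/((p-1)\sum_ld_l)$. Since $p\geq3$, this is an injective linear image of the vector $d/\sum_ld_l$ of relative weights. With two blocks there would be only one shape.

Choose $(p-1)\times p$ matrices $U_0$ and $U_{ij}$ such that
\[
U_0\tr U_0=p\I-\one\one\tr,\qquad U_{ij}\tr U_{ij}=U_0\tr U_0+(e_i-e_j)(e_i-e_j)\tr .
\]
They have kernel $\mathbb R\one$, and $M(U_{ij})/M(U_0)=1+\pi_{ij}$. For $\pi'\in\Sigma$, let $\mathcal C(\pi',\eta)$ be the chain with scale $\eta$ and cells $(U_0,\eta)$ and $\big(U_{ij},\eta(1+\pi'_{ij})^{1/2}\big)$, $i<j$. For a scheme of shape $\pi$, its detuning is $\asymp\|\pi-\pi'\|$. By Lemmas \ref{contr} and \ref{res}, on this chain
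\begin{equation}\label{test}
\frac1{\eta^2+\eta\|\pi-\pi'\|}\ \lesssim\ N\asymp N_\infty\ \lesssim\ \frac1{\eta^2+\eta\|\pi-\pi'\|^2}
\end{equation}
for small $\eta$, uniformly over $\pi'$ and over schemes of size at most $\Theta$. Let $\Sigma_n$ be a finite $1/n$-net of $\Sigma$.

\subsection{Iteration counts}
\begin{theorem}\label{univ}
Fix $p\geq3$, a bound $\Theta$, and a Lipschitz function $\psi:\Sigma\to(1,2]$. For every sufficiently large $n$ there is a strongly convex instance of (\ref{prob}), satisfying Assumption \ref{ass}, on which every scheme of size at most $\Theta$ has
\[
N\asymp N_\infty\asymp n^{\psi(\pi)},
\]
where $\pi$ is the shape of the scheme. In particular, this holds for GR-PPA uniformly on any given compact subset of $\mathcal P$.
\end{theorem}
\pf Take the direct sum of the chains $\mathcal C(\pi',n^{-\psi(\pi')/2})$ over $\pi'\in\Sigma_n$. All their scales are at least $1/n$. The net point nearest to $\pi$ has $\|\pi-\pi'\|\leq1/n$, so (\ref{test}) gives $N,N_\infty\gtrsim n^{\psi(\pi')}\asymp n^{\psi(\pi)}$.

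For the upper bound, consider any summand. If $\|\pi-\pi'\|\leq1/\log n$, its counts are $\lesssim n^{\psi(\pi')}\lesssim n^{\psi(\pi)}$, since $\psi$ is Lipschitz. Otherwise they are $\lesssim n\log^2n\lesssim n^{\psi(\pi)}$, since $\min\psi>1$. The last assertion follows from Remark \ref{ex1}.\eop

\begin{remark}
Two parameters that differ only in $d_1$, that is, in $\sigma_1$ of \cite{BLDL}, have different shapes. So for any two such parameters there are three-block problems on which the \emph{larger} proximal matrix needs order $n^{1+\alpha}$ iterations and the smaller one order $n^2$. The monotone trend in Table 1 of \cite{BLDL} is therefore a property of the test problem used there. The ratio $2$ between the exponents cannot be increased. For fixed $\theta,\theta'\in\mathcal P$ with $\gamma=1$, the proof of Theorem \ref{rule} gives $N(\theta)\leq3\kappa(\theta)^2+1\lesssim\kappa(\theta')^2+1\lesssim N(\theta')^2$ on every instance.
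\end{remark}

A \emph{trial procedure} chooses schemes of size at most $\Theta$ one after another, adaptively and possibly at random. It learns the exact values of $N$ and $N_\infty$ for each, and nothing else about the instance. It then outputs a scheme of size at most $\Theta$. Let $\mathcal B\subset\mathcal K$ be the set given by $d\in[1,2]^p$, $s=2p$ and $\varepsilon_1=\gamma=1$.

\begin{theorem}\label{trials}
Fix $p\geq3$, $\alpha\in(0,1/2)$, and a bound $\Theta$ that covers the schemes of $\mathcal B$. There is $c>0$ with the following property for all sufficiently large $n$. For every trial procedure that makes at most $cn^{\alpha(p-1)}$ trials, there is a strongly convex instance satisfying Assumption \ref{ass} with $\min_{\mathcal B}N\leq n^{1+2\alpha}/c$, on which the output has $N\geq cn^2$ with probability at least $1/2$.
\end{theorem}
\pf Let $\mathcal I_0$ be the direct sum of the chains $\mathcal C(\pi',1/n)$ over $\pi'\in\Sigma_n$. By (\ref{test}), every scheme of size at most $\Theta$ has $N,N_\infty\asymp n^2$ on $\mathcal I_0$. Put $h=n^{-\alpha}$. Among the shapes of $\mathcal B$, choose $\pi^1,\cdots,\pi^J$ at mutual distance at least $4h$, with $J\gtrsim h^{-(p-1)}$. Let $\mathcal I_j$ be obtained from $\mathcal I_0$ by deleting the chains with $\|\pi'-\pi^j\|<h$. By (\ref{test}), a parameter in $\mathcal B$ of shape $\pi^j$ has $N\lesssim n^{1+2\alpha}$ on $\mathcal I_j$.

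If $\|\pi-\pi^j\|\geq2h$, the deleted chains have counts $\lesssim n^{1+2\alpha}=o(n^2)$. They do not attain the maxima, so a scheme of shape $\pi$ has exactly the same counts on $\mathcal I_j$ as on $\mathcal I_0$.

Fix the random choices of the procedure and run it on $\mathcal I_0$. If $c$ is small, its trials and its output meet at most half of the disjoint balls $\{\|\pi-\pi^j\|<2h\}$. For every other $j$ it behaves identically on $\mathcal I_j$, and its output has $N\gtrsim n^2$. Averaging over $j$ and over the random choices proves the theorem.\eop

%==========================================
\section{Concluding remarks}
%==========================================
For GR-PPA on quadratic programs satisfying Assumption \ref{ass}, equal block weights and one computed scalar give an iteration count within the square of the optimum, up to a factor $\mathcal O(p^2)$. Individual block weights can recover almost all of this loss, but finding weights that improve the exponent is NP-hard. The hardness extends to consensus ADMM and to the choice among all schemes of moderate size. By Remark \ref{avg}, restarted averaging obtains the same gain without any search.

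These are worst-case results for constant parameters, and they do not say that tuning is difficult on typical statistical data. The hard instances have large blocks, whose coordinates share one weight. We do not know the complexity of tuning when every coordinate has its own weight. The exponent $2$ is shown to be attainable for $N$. For $N_\infty$, Lemma \ref{contr} transfers the guarantee only with a factor depending on the dimension. Finally, parameters that vary between iterations can move out of a resonance, and it is open whether an efficiently computable schedule always matches the best constant choice without averaging.

{\small
\begin{thebibliography}{99}
\bibitem{AHLL} D. Applegate, O. Hinder, H. Lu, M. Lubin, Faster first-order primal-dual methods for linear programming using restarts and sharpness, Math. Program. 201 (2023) 133--184.
\bibitem{BLDL} J. Bai, J. Li, P. Dai, J. Li, General parameterized proximal point algorithm with applications in statistical learning, arXiv:1812.03763.
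\bibitem{BZL} J. Bai, H. Zhang, J. Li, A parameterized proximal point algorithm for separable convex optimization, Optim. Lett. 12 (2018) 1589--1608.
\bibitem{BB} R.L. Bassett, P. Barkley, Optimal design of resolvent splitting algorithms, arXiv:2407.16159.
\bibitem{BT} V. Blondel, J.N. Tsitsiklis, NP-hardness of some linear control design problems, SIAM J. Control Optim. 35 (1997) 2118--2127.
\bibitem{Boyd} S. Boyd, N. Parikh, E. Chu, B. Peleato, J. Eckstein, Distributed optimization and statistical learning via the alternating direction method of multipliers, Found. Trends Mach. Learn. 3 (2011) 1--122.
\bibitem{BCLN} K. Bredies, E. Chenchene, D.A. Lorenz, E. Naldi, Degenerate preconditioned proximal point algorithms, SIAM J. Optim. 32 (2022) 2376--2401.
\bibitem{CLL} R. Campoy, S.B. Lindstrom, C. L\'opez-Pastor, A unified family of multiblock ADMM schemes by means of graph splitting, arXiv:2610.36278.
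\bibitem{CHKX} J. Chen, X. Huang, I.A. Kanj, G. Xia, Strong computational lower bounds via parameterized complexity, J. Comput. System Sci. 72 (2006) 1346--1367.
\bibitem{DS} E.B. Davies, B. Simon, Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle, J. Approx. Theory 141 (2006) 189--213.
\bibitem{EB} J. Eckstein, D.P. Bertsekas, On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators, Math. Program. 55 (1992) 293--318.
\bibitem{Fer} O. Fercoq, Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient, arXiv:2206.03041.
\bibitem{GTSJ} E. Ghadimi, A. Teixeira, I. Shames, M. Johansson, Optimal parameter selection for the alternating direction method of multipliers (ADMM): quadratic problems, IEEE Trans. Automat. Control 60 (2015) 644--658.
\bibitem{GB} P. Giselsson, S. Boyd, Linear convergence and metric selection for Douglas--Rachford splitting and ADMM, IEEE Trans. Automat. Control 62 (2017) 532--544.
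\bibitem{HXY} B. He, H.-K. Xu, X. Yuan, On the proximal Jacobian decomposition of ALM for multiple-block separable convex minimization problems and its relationship to ADMM, J. Sci. Comput. 66 (2016) 1204--1217.
\bibitem{HY} B. He, X. Yuan, On construction of splitting contraction algorithms in a prediction-correction framework for separable convex optimization, preprint, 2022.
\bibitem{Karp} R.M. Karp, Reducibility among combinatorial problems, in: Complexity of Computer Computations, Plenum, 1972, 85--103.
\bibitem{Ren} J. Renegar, On the computational complexity and geometry of the first-order theory of the reals, Part I, J. Symbolic Comput. 13 (1992) 255--299.
\bibitem{Rock} R.T. Rockafellar, Monotone operators and the proximal point algorithm, SIAM J. Control Optim. 14 (1976) 877--898.
\bibitem{TGSSJ} A. Teixeira, E. Ghadimi, I. Shames, H. Sandberg, M. Johansson, Optimal scaling of the ADMM algorithm for distributed quadratic programming, arXiv:1303.6680.
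\bibitem{WC} G. Wang, L. Chizat, Local convergence of gradient methods for min-max games: partial curvature generically suffices, arXiv:2305.17275.
\bibitem{Wei} D. Wei, Diffusion and mixing in fluid flow via the resolvent estimate, Sci. China Math. 64 (2021) 507--518.
\bibitem{XTL} Z. Xu, G. Taylor, H. Li, M. Figueiredo, X. Yuan, T. Goldstein, Adaptive consensus ADMM for distributed optimization, arXiv:1706.02869.
\bibitem{ZGU} W. Zhang, W. Gao, M. Udell, Operator splitting methods with online scaling, arXiv:2609.10732.
\end{thebibliography}
}

\end{document}
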